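# On the Limits of Myopic Optimality for Restless Bandits with Non i.i.d. Arms: An Exact Condition for Convex Additive Rewards under Perfect Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user senses $k$ of $N$ independent, positively correlated two-state Markov channels in each slot and earns $\sum_i g(\omega_i)$, where the $\omega_i$ are the beliefs of the sensed channels and $g$ is smooth and increasing. Wang, Chen, Liu and Al Agha proposed a closed-form sufficient condition for the myopic policy to be optimal in this problem. We determine how far such a condition can go. For convex $g$ and perfect sensing, we give a closed-form condition on a finite set of channel types that is necessary and sufficient for myopic optimality on all systems built from these types, for all $k$, all horizons up to $T$, and all initial beliefs between $p_{01}$ and $p_{11}$. If $0<p_{01}<p_{11}<1$, the condition with an explicit margin remains sufficient for small false alarm rates, uniformly in $N$ and $k$. We also give two constructions valid for every false alarm rate below one. Any two distinct types with overlapping belief ranges defeat the myopic policy, so the earlier condition does not hold as stated for non-identical channels. Every non-convex $g$, including the logarithmic utility, defeats it on some system of identical channels.

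**Index Terms:** Restless multi-armed bandit (RMAB), myopic policy, opportunistic spectrum access, $g$-regular function.

## I. Introduction

We study a user who can sense only some of its channels in each slot and must choose them from past observations. This is a restless multi-armed bandit (RMAB) problem. General RMAB problems are PSPACE-hard [2], so it is useful to know when the myopic policy, which maximizes the immediate reward, is optimal.

Zhao *et al.* [3] found the structure of this policy for identical channels. For positively correlated identical channels and linear reward, Ahmad *et al.* [4] proved it optimal when one channel is sensed, and Ahmad and Liu [5] when several are. Liu *et al.* [6] gave sufficient conditions when only some sensed channels can be used. Sufficient conditions for identical channels with sensing errors appear in [7]–[9]. For non-identical channels, examples in which the myopic policy is suboptimal were given by Guha *et al.* [11] and Ortner *et al.* [12]. Ouyang *et al.* [13] showed that rate adaptation leads to rewards that are convex in the belief, and studied the Whittle index for them. See [14] for a survey.

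Building on [10], Wang *et al.* [1] introduced $g$-regular rewards, whose main examples are sums of logarithms and sums of powers of the beliefs. For such sums, their Theorem 1 asserts that the myopic policy is optimal for non-identical channels whenever

$$
\frac{g'_{\min}}{g'_{\max}}\ \ge\ \sum_{t=1}^{T-1}\Big(\beta\max_i\,(p^i_{11}-p^i_{01})\Big)^t. \tag{1}
$$

Here $\beta$ is the discount factor, $T$ is the horizon, and the extreme slopes are taken over the range of the beliefs. Condition (1) involves neither $N$ nor $k$. We ask for the weakest valid condition with this property. Our contribution has three parts.

- For convex $g$, perfect sensing and initial beliefs in $[p^i_{01},p^i_{11}]$, we find that condition exactly (Theorem 1). It consists of an inequality for each channel type and a separation requirement for each pair of types. To our knowledge, the characterization is new even for linear reward.
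- For convex $g$ and $0<p^i_{01}<p^i_{11}<1$, the condition remains sufficient for a small false alarm rate if it holds with a margin proportional to that rate (Theorem 2).
- At every false alarm rate below one, overlapping types and non-convex rewards both lead to failure (Lemma 3 and Theorem 3). In particular, (1) is not sufficient for non-identical channels.

Table I places these results among earlier ones.

**Table I. Conditions for myopic optimality with positively correlated channels**

| Work | Arms | Reward in each belief | Sensing | Condition |
|---|---|---|---|---|
| [3]–[6] | identical | affine | perfect | sufficient |
| [7]–[9] | identical | affine | imperfect | sufficient |
| [1] | non-identical | nonlinear | imperfect | see Lemma 3 |
| Theorem 1 | non-identical | convex, additive | perfect | necessary and sufficient |
| Theorem 2 | non-identical | convex, additive | small error | sufficient |

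Section II formulates the problem and Section III introduces the functions in which the condition is stated. Section IV contains the analysis, and Section V concludes.

## II. System Model and Problem Formulation

There are $N$ independent two-state Markov channels. The *type* of a channel is the pair $(p,P)=(p_{01},p_{11})$, with $0\le p<P\le1$. Superscripts distinguish types when needed. Fix a discount factor $\beta\in(0,1]$, a horizon $T\ge2$ and a false alarm rate $\epsilon\in[0,1)$. Put

$$
\delta=P-p,\quad q=\beta\delta,\quad \eta=1-\epsilon,\quad \tau x=p+\delta x,\quad \varphi(x)=\frac{\epsilon x}{1-\eta x},
$$

with $\varphi\equiv0$ if $\epsilon=0$.

The belief $\omega_i$ is the conditional probability that channel $i$ is good. In each slot the user senses a set $\mathcal A$ of $k$ channels, where $1\le k<N$. Beliefs evolve as in [1]. A sensed channel with belief $x$ returns an ACK with probability $\eta x$ and moves to $P$. Otherwise it returns a NACK and moves to $\tau\varphi(x)$. An unsensed channel moves to $\tau x$.

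With $n$ slots remaining, the optimal value $V_n$ satisfies $V_0=0$ and

$$
V_n(\Omega)=\max_{|\mathcal A|=k}Q_n(\Omega,\mathcal A),\qquad
Q_n(\Omega,\mathcal A)=\sum_{i\in\mathcal A}g(\omega_i)+\beta\,\mathbb E\,V_{n-1}(\Omega'),
$$

where $\Omega$ and $\Omega'$ are the current and next belief vectors.

**Definition 1 (Myopic policy).** The myopic policy senses the $k$ largest beliefs. As in [1], ties favor the larger next belief, here $\tau^i\omega_i$, and are then resolved by index.

**Definition 2 (Optimality on a set of types).** Let $\mathcal C$ be a finite nonempty set of types. The myopic policy is *optimal on $\mathcal C$* if it is optimal for every system whose channels have types in $\mathcal C$, with repetitions allowed, for every $k$, every horizon $n\le T$ and all initial beliefs $\omega_i\in[p^i,P^i]$. It is *optimal on $\mathcal C$ from all priors* if this holds for all initial beliefs in $[0,1]$.

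From the second slot onward, every belief lies in its range $[p^i,P^i]$.

We write $f[u,w]=(f(w)-f(u))/(w-u)$. Derivatives of convex functions are right derivatives. For $f$ defined on $[p,P]$, its expected values after perfect and imperfect sensing of belief $x$ are

$$
E_xf=xf(P)+(1-x)f(p),\qquad \bar E_xf=\eta xf(P)+(1-\eta x)f(\tau\varphi(x)).
$$

## III. Reward Functions

Throughout, $g$ is continuous and strictly increasing on $[0,1]$, and continuously differentiable on $(0,1]$. For convex $g$, the derivative extends continuously to $0$. After normalizing $g(0)=0$ and $g(1)=1$, the reward $\sum_{i\in\mathcal A}g(\omega_i)$ satisfies the three axioms of [1] with $c=\Delta_{\min}=\Delta_{\max}=1$.

For a given type, set $H_0=0$ and, for $w\in[p,P]$,

$$
H_n(w)=g(P)-g(w)+\beta(P-w)H_{n-1}(\tau w)
=\sum_{t=0}^{n-1}\beta^t\big[g(P)-g(\tau^tw)\big]\prod_{s<t}(P-\tau^sw). \tag{2}
$$

For $x\in[0,1]$, define

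$$
\begin{aligned}
S_n(x)&=g'(x)+\beta H_{n-1}(\tau x), & M_n(x)&=S_n(x)-qS_{n-1}(\tau x)\quad(n\ge2),\\
\Gamma_n(x)&=g(x)+\beta xH_{n-1}(\tau x), & \Lambda(x)&=g(x)+\beta\,[E_xg-g(\tau x)].
\end{aligned}
$$

Informally, $M_n$ is the marginal gain from using a slightly better channel now rather than one slot later. The functions $\Gamma_n$ and $\Lambda$ add a value of information to the immediate reward. The first refers to a channel with many equal rivals, and the second to a channel that will always be sensed.

We also use

$$
D(w)=g(P)-g(w)-(P-w)g'(w),\qquad R_n(w)=g(w)-g(p)+\beta(w-p)H_{n-1}(\tau w).
$$

Since $H_n(w)=D(w)+(P-w)S_n(w)$ for $n\ge1$, and $P-\tau x=\delta(1-x)$, we have

$$
M_n(x)=g'(x)+\beta D(\tau x)-qxS_{n-1}(\tau x) \tag{3}
$$

and

$$
M_n(x)=g'(x)-qg'(\tau x)+\beta\,[g(P)-g(p)-R_{n-1}(\tau x)]. \tag{4}
$$

By (2), $H_n(w)$ is nonnegative, nonincreasing in $w$ and nondecreasing in $n$. Hence $R_n\ge0$, $\Gamma_n$ is nondecreasing in $n$, and $M_n$ is nonincreasing in $n$.

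**Lemma 1.** *If $g$ is convex, then $yS_n(y)\le g'(y)+\beta D(y)$ for $y\in[p,P]$. Consequently, for $x\in[0,1]$ and $y=\tau x$,*

$$
yM_n(x)\ge yg'(x)-qxg'(y)+\beta pD(y). \tag{5}
$$

*Proof.* Fix $y$ and put $C=g'(y)+\beta D(y)$. We show by induction on $m$ that $w\,[g'(y)+\beta H_m(\tau w)]\le C$ for all $w\in[0,1]$. This is clear for $m=0$. The tangent at $y$ lies below $g$, so $g(P)-g(\tau w)\le D(y)+\delta(1-w)g'(y)$. Thus

$$
g'(y)+\beta H_m(\tau w)\le C+q(1-w)\,[g'(y)+\beta H_{m-1}(\tau^2w)].
$$

Multiply by $w$, and use $qw\le\tau w$ and the induction hypothesis at $\tau w$. The result is at most $wC+(1-w)C=C$. Taking $w=y$ proves the first claim. Then (5) follows from (3) and $y-qx\ge p$. ∎

**Lemma 2.** *If $g$ is convex and $M_T\ge0$ on $[p,P]$, then $\Lambda$, $\Gamma_n$ and $R_n$ are nondecreasing on $[p,P]$ for $n\le T$.*

*Proof.* We first show that $-xH_n'(\tau x)\le S_n(\tau x)$ for $x\in[p,P]$ and $1\le n\le T$. With $y=\tau x$, differentiating (2) gives
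$$-H_n'(y)=S_n(y)-q(P-y)H'_{n-1}(\tau y).$$
This settles $n=1$. For $n\ge2$, we use $x(P-y)\le(1-x)y$, the induction hypothesis and $M_n(y)\ge0$ to get

$$
-xH_n'(y)\le xS_n(y)+(1-x)qS_{n-1}(\tau y)\le S_n(y).
$$

Now $\Gamma_1=g$, and $\Gamma_n'(x)=S_n(x)+qxH'_{n-1}(\tau x)\ge M_n(x)\ge0$ for $n\ge2$. So $R_n(x)=\Gamma_n(x)-g(p)-\beta pH_{n-1}(\tau x)$ is also nondecreasing. Finally, (4) gives $\Lambda'\ge M_T$. ∎

## IV. Analysis on Optimality of the Myopic Policy

We first construct systems on which the myopic policy fails. We then study the value function and show that, for convex $g$ and perfect sensing, the policy is optimal on $\mathcal C$ unless one of these constructions applies.

### A. Systems on Which the Myopic Policy Fails

Convexity of $g$ is not assumed in this subsection.

**Lemma 3.** *Take two distinct types and a nonempty open interval $O\subset(0,1)$. For every $\epsilon\in[0,1)$, the myopic policy is strictly suboptimal on some system of at most three channels of these types, with $k=1$, horizon $2$ and initial beliefs in $O$.*

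*Proof.* Distinct affine maps agree in at most one point. So we can choose $x\in O$ and label the types so that $\tau^ix>\tau^jx$. Give all channels belief $x$.

If $P^i\ne P^j$, use two channels of type $i$ and one of type $j$. After a NACK, the largest belief is $\tau^ix$ whichever channel was sensed. After an ACK, it is $P^i$ if type $i$ was sensed, and $\max(P^j,\tau^ix)\ne P^i$ otherwise.

If $P^i=P^j$, use one channel of each type. After an ACK, the largest belief is the same for both actions. After a NACK, it is $\tau^ix$ if type $j$ was sensed, and $\max(\tau^i\varphi(x),\tau^jx)<\tau^ix$ otherwise.

In both cases one action is strictly worse than another. Slightly raise the belief of the channel that it senses. The action remains worse by continuity, and it is now the only myopic action. ∎

**Remark.** For linear $g$ and $T=2$, condition (1) always holds. Lemma 3 therefore contradicts Theorem 1 of [1] as stated. The argument there uses symmetry of the value function in the beliefs [1, Lemma 3], which need not hold for channels of different types.

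The next construction uses a large pool of *fresh* channels of one type, all with the same initial belief. Their common belief evolves by $\tau$ until they are sensed. On such a pool, the myopic policy acts as $k$ independent sensors. Each sensor keeps its channel while that channel's belief exceeds the fresh belief, and otherwise takes a fresh channel. Since $\tau$ is increasing, an abandoned channel never overtakes the fresh ones. Ties within a type do not affect values, and $kn$ fresh channels suffice for $n$ slots.

Let $J_n(w,x)$ be the value of one sensor that holds belief $w$ when the fresh belief is $x$. Then $J_0=0$ and, with $u=\max(w,x)$,

$$
J_n(w,x)=g(u)+\beta\,\bar E_uJ_{n-1}(\cdot,\tau x).
$$

Put $\bar H_n(x)=J_n(P,x)-J_n(x,x)$ and $\bar S_n(x)=g'(x)+\beta\eta\bar H_{n-1}(\tau x)$. If $\varphi(w)\le x\le w$, the channel is abandoned after a NACK, so

$$
J_n(w,x)-J_n(x,x)=g(w)-g(x)+\beta\eta(w-x)\bar H_{n-1}(\tau x). \tag{6}
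$$

For $\epsilon=0$, comparison with (2) gives $\bar H_n=H_n$ on $[p,P]$ and $\bar S_n=S_n$.

**Lemma 4.**

1. *Let $x\in(0,1)$ and $n\ge2$ satisfy $\bar S_n(x)<q\bar S_{n-1}(\tau x)$. For large $k$ and small $h>0$, the myopic policy is strictly suboptimal at horizon $n$ on $kn+1$ identical channels with beliefs $(x+h,x,\dots,x)$.*
2. *Let $\epsilon=0$, $P^j\le p^i$ and $\Gamma^j_T(P^j)>\Lambda^i(p^i)$. Then the myopic policy is not optimal on the set consisting of these two types.*

*Proof.* 1) The myopic policy senses the better channel at once. By (6), its value is
$$kJ_n(x,x)+h\bar S_n(x)+o(h).$$
Alternatively, sense $k$ fresh channels first. If some sensor receives a NACK, give one such sensor the better channel in slot 2. Continue with the sensor rule. The value is

$$
kJ_n(x,x)+h\,\big(1-(\eta x)^k\big)\,q\bar S_{n-1}(\tau x)+o(h),
$$

which is larger for large $k$ and small $h$.

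2) Take one channel of type $i$ with belief $p^i$, and $kT+1$ channels of type $j$ with belief $x=P^j<1$. Sense $k+1$ channels per slot. The myopic policy always senses the type-$i$ channel and runs $k$ sensors on the others.

Alternatively, replace the type-$i$ channel, in slot 1 only, by an extra type-$j$ channel. If the extra channel returns an ACK and some sensor receives a NACK, hand the extra channel to one such sensor. The value of sensing a channel in every slot is $g$ plus an affine function, so omitting the type-$i$ channel once costs exactly $\Lambda^i(p^i)$. The gain is
$$g(x)+\beta x(1-x^k)H^j_{T-1}(\tau^jx),$$
which tends to $\Gamma^j_T(P^j)$ as $k\to\infty$. ∎

### B. Value Function

In this subsection all channels have one type and $g$ is convex. We treat two cases together. If $\epsilon=0$, set $\xi=K=0$. If $\epsilon>0$, assume $0<p<P<1$ and $\epsilon\le(1-P)/2$, and set

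$$
L=\frac{g'(P)}{1-\delta},\qquad \xi=\frac{\epsilon\delta L}{1-P},\qquad
K=\frac{6\xi}{p}=\frac{6\epsilon\,\delta\,g'(P)}{p(1-P)(1-\delta)}. \tag{7}
$$

Bounds involving $L$ are needed only when $\epsilon>0$. Induction in (2) gives $H_n\le\delta L$, and hence $R_n\le\delta L$.

**Lemma 5.** *On $[p,P]^N$, the function $V_n$ is symmetric, and it is convex and nondecreasing in each belief, with slope at most $L$. If $f$ is convex with slopes in $[0,L]$, then $x\mapsto\bar E_xf$ is convex, and $e(x)=E_xf-\bar E_xf$ satisfies $0\le e\le\xi$ and $|e'|\le\xi$ on $[0,P]$.*

*Proof.* For $\epsilon=0$, $\bar E_xf$ is affine and $e=0$. For $\epsilon>0$, the term $(1-\eta x)f(\tau\varphi(x))$ is the perspective of a convex function composed with an affine map, so it is convex. We have

$$
e(x)=\epsilon x[f(P)-f(p)]-(1-\eta x)[f(\tau\varphi(x))-f(p)]\in[0,\epsilon\delta L],
$$

where the lower bound follows from convexity. Moreover,

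$$
e'(x)=\Big(\epsilon[f(P)-f(p)]+\eta[f(\tau\varphi(x))-f(p)]\Big)-\frac{\epsilon\delta f'(\tau\varphi(x))}{1-\eta x}.
$$

Both terms of this difference lie in $[0,\epsilon\delta L/(1-\eta x)]\subset[0,\xi]$. Finally,

$$
\frac{d}{dx}\bar E_xf=\eta[f(P)-f(\tau\varphi(x))]+\frac{\epsilon\delta f'(\tau\varphi(x))}{1-\eta x}\in[0,\delta L].
$$

The claims on $V_n$ follow by induction, because $g'(P)+\delta L=L$ and the properties are preserved by the maximum over actions. ∎

The next lemma is the main step. It limits how sharply the value function can bend in one belief, whatever the other beliefs are. Its proof bounds the cost of forcing a poor channel into the sensed set. That idea is due to Ahmad and Liu [5] (see also [6, Lemma 3]), who bound the cost by a constant. Here we need a bound that is attained by the pool of Section IV-A.

**Lemma 6.** *Suppose that $M_T\ge0$ on $[p,P]$ and that the myopic policy is optimal on $[p,P]^N$ for all horizons up to $n$, where $1\le n\le T$. Let $f=V_n(\cdot,\rho)$ with $\rho\in[p,P]^{N-1}$. If $p<w\le u<P$, and either $u=w$ or $\tau w\le w$, then*

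$$
f'(u)-g'(u)-f[p,w]\le\beta H_{n-1}(\tau w)+\frac{K}{w-p}. \tag{8}
$$

*Proof.* See Appendix A. ∎

As in [1], [4] and [5], we next compare two actions that differ in one channel.

**Lemma 7.** *Let $2\le n\le T$, and suppose the hypotheses of Lemma 6 hold for $n-1$. Let $\Omega\in[p,P]^N$, or $\Omega\in[0,1]^N$ if $\epsilon=0$. Suppose $x$ is the largest belief outside $\mathcal A$ and $y<x$ is a belief in $\mathcal A$. Let $\mathcal A'$ be obtained by exchanging these two channels. Then*

$$
Q_n(\Omega,\mathcal A')-Q_n(\Omega,\mathcal A)\ge\int_y^x\big(M_n(z)-3\beta K\big)\,dz .
$$

*Proof.* See Appendix B. ∎

To compare different types, we also need to bound the gain from sensing one additional channel.

**Lemma 8.** *Let $2\le n\le T$, and suppose the hypotheses of Lemma 6 hold for $n-1$. For $f=V_{n-1}(\cdot,\rho)$ and $x\in[p,P]$,*

$$
g(x)+\beta\,[\bar E_xf-f(\tau x)]\le\Gamma_n(P)+\beta K .
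$$

*Proof.* Put $I(x)=E_xf-f(\tau x)$ and $\Psi=g+\beta I-\Gamma_n(P)-\beta K$. Since $\bar E_xf\le E_xf$, it suffices to show $\Psi\le0$.

If $P=1$, then $I(P)=0$. Otherwise $w=\tau P$ satisfies $p<w<P$ and $\tau w\le w$, so (8) gives

$$
I(P)=P\int_w^P\big(f'(u)-f[p,w]\big)\,du\le PH_{n-1}(\tau P)+K .
$$

In both cases $\Psi(P)\le0$. For $p<x<P$, inequality (8) with $u=w=\tau x$ gives

$$
I(x)-xI'(x)=\delta x\big(f'(\tau x)-f[p,\tau x]\big)\le\delta xS_{n-1}(\tau x)+K .
$$

Together with $\Gamma_n(P)\ge\Gamma_n(x)$, this yields $x\Psi'(x)-\Psi(x)\ge xM_n(x)\ge0$. Thus $\Psi(x)/x$ is nondecreasing on $(p,P]$. Hence $\Psi\le0$ there, and also at $p$ by continuity. ∎

### C. Myopic Policy: Condition of Optimality

**Theorem 1.** *Let $g$ be convex and $\epsilon=0$. The myopic policy is optimal on $\mathcal C$ if and only if both of the following hold.*

- **(C1)** *Every type satisfies $M_T(x)\ge0$ for all $x\in[p,P]$.*
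- **(C2)** *Any two distinct types can be labeled $i,j$ so that $P^j\le p^i$ and $\Gamma^j_T(P^j)\le\Lambda^i(p^i)$.*

*It is optimal on $\mathcal C$ from all priors if and only if $\mathcal C$ has one type and $M_T\ge0$ on $[0,1]$.*

**Theorem 2.** *Let $g$ be convex. Suppose every type has $0<p<P<1$ and $0<\epsilon\le(1-P)/2$, and let $K$ be given by (7). The myopic policy is optimal on $\mathcal C$ if every type satisfies $M_T\ge3\beta K$ on $[p,P]$ and any two distinct types can be labeled so that*

$$
P^j\le p^i,\qquad \Gamma^j_T(P^j)+\beta K^j\le\Lambda^i(p^i)-\beta K^i .
$$

*Conversely, if (C1) or (C2) fails, then for every sufficiently small $\epsilon$ the myopic policy is not optimal on $\mathcal C$.*

*Proof of Theorems 1 and 2.* **Necessity.** Let $\epsilon=0$. If $M_T$ is negative somewhere in the allowed interval of initial beliefs, it is negative at an interior point, and Lemma 4(1) applies. By Lemma 3, the intervals $(p,P)$ of distinct types must be disjoint. Lemma 4(2) then gives the rest of (C2). If all priors are allowed, Lemma 3 with $O=(0,1)$ excludes a second type.

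A failure at $\epsilon=0$ means that, for some system, some $n\le T$ and some belief vector, the myopic action does not maximize $Q_n$. That action does not depend on $\epsilon$, and $Q_n$ is continuous in $\epsilon$. So the failure persists for small $\epsilon$.

**Sufficiency for one type.** We use induction on $n$, the case $n=1$ being clear. Start from an optimal action. While it does not consist of $k$ largest beliefs, exchange its smallest belief for the largest one outside it. By Lemma 7 and $M_n\ge M_T\ge3\beta K$, no exchange lowers $Q_n$. Each exchange raises the sum of the sensed beliefs, so the process ends at a myopic action, up to ties that do not affect the value. If $\epsilon=0$ and $M_T\ge0$ on $[0,1]$, the same argument covers all priors.

**Sufficiency for several types.** The ranges of the types are ordered. By the tie rule, the myopic policy ranks channels by type first. So there is a type $j$ such that the policy always senses all channels of higher type, none of lower type, and a fixed number $k'$ of the $N_j$ channels of type $j$, where $1\le k'\le N_j$.

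Let $U_n$ be the value of sensing one channel in every slot. Then $U_n(x)=g(x)+\beta\bar E_xU_{n-1}$, so $U_n-g$ is convex for $n\ge1$. By the one-type result, the myopic value is the sum of the $U_n$ over the higher channels, plus the optimal value of the type-$j$ subsystem with $k'$ sensors.

Assume inductively that this formula gives $V_{n-1}$, where $n\ge2$. The formula for $Q_n$ makes sense for sets of any size. Consider its increase when a channel with belief $x$ is added to an arbitrary set.

- For a lower type, the increase is $g(x)\le g(p^j)$.
- For type $j$, it is at least $g(x)\ge g(p^j)$ by Jensen's inequality. If $k'<N_j$, it is at most $\Gamma^j_T(P^j)+\beta K^j$, by Lemma 8 applied conditionally on the other outcomes.
- For a higher type $i$, it is $g(x)+\beta[\bar E_xU_{n-1}-U_{n-1}(\tau x)]\ge g(x)+\beta[\bar E_xg-g(\tau x)]$. This is at least $g(p^j)$. By Lemmas 2 and 5, it is also at least $\Lambda^i(p^i)-\beta K^i$.

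Take an optimal action. We can replace each lower channel in it by an unsensed channel of type $j$ or higher without loss. If a higher channel is then unsensed, more than $k'$ channels of type $j$ are sensed. So $k'<N_j$, and one of them can be replaced by the higher channel without loss. We arrive at an optimal action containing all higher channels and $k'$ channels of type $j$. By the one-type result, the latter may be chosen myopically. ∎

If $\beta<1$ and the sufficient conditions hold for every $T$, optimality over the infinite horizon follows by letting $T\to\infty$.

The next theorem shows that convexity cannot be dispensed with if one wants optimality for every type.

**Theorem 3.** *If $g$ is not convex, then for every $\epsilon\in[0,1)$ the myopic policy is strictly suboptimal on some system of identical channels, with $\beta=1$, a finite horizon and initial beliefs in $(p,P)$.*

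*Proof.* Suppose there is no such system. For the type $(0,\delta)$, Lemma 4(1) gives $\bar S_n(z)\ge\delta\bar S_{n-1}(\delta z)$ for $0<z<\delta$ and $n\ge2$. Fix $0<y<x<1$ and set $\delta=(y/x)^{1/m}$, with $m$ so large that $\delta>x$. Iterating $m$ times gives

$$
x\bar S_{2m}(x)\ge y\bar S_m(y). \tag{9}
$$

Each $\bar H$ occurring in (9) is the difference between the values of two sensors, which we run independently. Both always sense beliefs of at least $b=y^2/x$. In each slot they therefore both receive an ACK with conditional probability at least $(\eta b)^2$, and after that their expected rewards agree. So slot $t$ contributes at most $(g(1)-g(0))(1-(\eta b)^2)^{t-1}$ in absolute value, uniformly in $m$.

The contribution of each slot is continuous in $\delta$ and in the initial fresh belief $z$, up to $\delta=1$. At $\delta=1$, the first sensor keeps belief $1$. The second has belief $z$ until its first ACK and belief $1$ afterwards. Slot $t$ then contributes $(1-\eta z)^{t-1}(g(1)-g(z))$, and these terms sum to $(g(1)-g(z))/(\eta z)$.

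Letting $m\to\infty$ in (9), dominated convergence gives $xg'(x)-g(x)\ge yg'(y)-g(y)$. Hence $u\mapsto ug(1/u)$ has nondecreasing derivative on $(1,\infty)$ and is convex. Taking the perspective again shows that $g$ is convex, a contradiction. ∎

### D. Discussion

We apply the results with $\epsilon=0$ to the rewards considered in [1].

**Throughput.** For $g(\omega)=\omega$, (C1) always holds by (5), which recovers the theorem of [5]. Also $\Lambda(x)=x$. Hence the myopic policy is optimal on $\mathcal C$ exactly when any two distinct types can be labeled so that

$$
p^i\ \ge\ P^j\sum_{t=0}^{T-1}(\beta\delta^j)^t\prod_{s<t}\big(1-(\tau^j)^sP^j\big).
$$

For example, if $\beta=1$ and $T=2$, a type above $(0.1,0.5)$ must have $p\ge0.6$. Disjoint belief ranges alone are not enough.

**The slope ratio.** For identical channels and convex $g$, the series in (1) can be cut to its first term, for every $T$. Indeed, suppose $g'(p)\ge\beta\delta\,g'(P)$, and let $x\in[p,P]$. The right side of (5) is nonnegative by convexity if $y\le x$, and by this assumption if $y>x$.

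The constant $\beta\delta$ cannot be lowered. Given $\delta<1$ and $0<\lambda<\beta\delta$, take the type $(1-\delta,1)$ and $x\in(p,1)$ with $qx>\lambda$. Let $g'$ equal $\lambda$ on $[0,x]$, equal $1$ on $[\tau x,1]$, and be affine in between. The slope ratio is $\lambda$, and (3) gives $M_2(x)=\lambda-qx<0$.

**Logarithmic utility.** Theorem 3 applies to $g(\omega)=\ln(1+\omega)$, and three slots suffice. For $\beta=1$ and the type $(0,0.95)$, formula (4) gives $M_3(0.95)\approx-0.0058$. Lemma 4(1) then applies at beliefs just below $0.95$.

**Power utility.** Here the admissible exponents can be found exactly.

**Corollary 1.** *Let $\epsilon=0$ and $g(\omega)=\omega^a$ with $a>0$. The myopic policy is optimal from all priors for every single type, every $\beta$ and every $T$ if and only if $1\le a\le3$.*

*Proof.* Theorem 3 excludes $a<1$. For $a>3$, take the type $(1-\delta,1)$ and $x=a\delta$. By (3),

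$$
M_2(x)\le a^a\delta^{a-1}+\tfrac12\beta a(a-1)\delta^2-\beta a^2\delta^2(1-\delta)^{a-1},
$$

which is negative for small $\delta$.

Now let $1\le a\le3$, $x>0$ and $y=\tau x$. By (5) and continuity, it suffices to prove
$$Z:=yg'(x)-\delta xg'(y)+pD(y)\ge0.$$
If $y\le x$, this follows from $g'(x)\ge g'(y)$ and $y\ge\delta x$. If $y>x$ and $a\le2$, it follows from $yg'(x)\ge xg'(y)$.

Finally, let $y>x$ and $2<a\le3$, and put $d=P-y=\delta(1-x)$. Then $g'(x)\ge(x/y)^2g'(y)$ and $D(y)\ge g'(y)d^2/(2y)$. Since $p\le1-\delta$, we also have $x-\delta y=(1-\delta^2)x-\delta p\ge p(x-d)$. Therefore

$$
Z\ge\frac{p\,g'(y)}{y}\Big(x^2-xd+\frac{d^2}{2}\Big)\ge0. \qquad ∎
$$

The example for $a>3$ uses a prior outside $[p,P]$. Failure also occurs inside that range: for $a=8$, $\beta=1$ and the type $(2/3,1)$, we have $M_2(2/3)\approx-0.09$.

## V. Conclusion

For convex additive rewards and perfect sensing, we have found the weakest condition on the channel types that guarantees myopic optimality for all $N$ and $k$. Distinct types must be separated by an explicit amount, and within a type the worst case is a large pool of channels with equal beliefs. With a margin, the condition tolerates small false alarm rates. We have not determined the exact condition for fixed $N$ and $k$, for a fixed positive false alarm rate, or for non-convex or non-additive rewards.

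## Appendix A: Proof of Lemma 6

We use induction on $n$. Let $\theta$ be the $k$-th largest entry of $\rho$. For $n=1$, $f(x)$ is a constant plus $g(\max(x,\theta))$. Then $f'\le g'$ and $f[p,w]\ge0$, so (8) holds. Let $n\ge2$.

**Case 1: $u<\theta$.** For $x\in[p,\theta]$, it is optimal to leave the channel unsensed. So $f(x)$ is a constant plus $\beta\,\mathbb E\tilde f(\tau x)$, where $\tilde f=V_{n-1}(\cdot,\rho')$ and the law of $\rho'$ does not depend on $x$. The pair $(\tau w,\tau u)$ satisfies the conditions of the lemma, and $\tilde f[\tau p,\tau w]\ge\tilde f[p,\tau w]$ by convexity. The induction hypothesis gives

$$
f'(u)-f[p,w]\le q\,\big[g'(\tau u)+\beta H_{n-2}(\tau^2w)\big]+\frac{\beta K}{w}.
$$

It remains to show that

$$
g'(u)-qg'(\tau u)+\beta H_{n-1}(\tau w)-q\beta H_{n-2}(\tau^2w)\ge0. \tag{10}
$$

If $u=w$, the left side is $M_n(w)\ge0$. Otherwise $y=\tau w\le w$, and so $\tau u\le u$. Then $g'(u)-qg'(\tau u)\ge(1-q)g'(y)$, and the left side of (10) is at least
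$$g'(y)+\beta D(y)-qwS_{n-1}(y).$$
This is nonnegative by Lemma 1, because $qw\le y$.

**Case 2: $u\ge\theta$.** Let $\hat f(x)$ be the value of sensing the channel together with the $k-1$ largest entries of $\rho$, and acting optimally afterwards. Put $r=f-\hat f$, so that $r=0$ on $[\theta,P]$. By Lemma 5, $(\hat f-g)'$ stays within $\xi$ of a constant. Hence

$$
f'(u)-g'(u)-f[p,w]\le2\xi-g[p,w]+\frac{r(p)-r(w)}{w-p}.
$$

Let $v=\min(w,\theta)$. Then $r(w)=r(v)$, and $R_n(v)\le R_n(w)$ by Lemma 2. So (8) follows from

$$
r(p)-r(v)\le R_n(v)+K-2\xi. \tag{11}
$$

This is clear if $v=p$, so assume $v>p$.

For $x\le\theta$, the actions defining $f(x)$ and $\hat f(x)$ share $k-1$ channels. Condition on their outcomes. Write $V(\cdot,\cdot)$ for $V_{n-1}$ as a symmetric function of the two channels in which the actions differ. Put $f_1=V(P,\cdot)$, $f_0=V(p,\cdot)$ and

$$
b(x)=\theta f_1(\tau x)+(1-\theta)f_0(\tau x)-xf_1(\tau\theta)-(1-x)f_0(\tau\theta).
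$$

By Lemma 5,

$$
\big|\,r(x)-g(\theta)+g(x)-\beta\,\mathbb Eb(x)\,\big|\le\xi\qquad(p\le x\le\theta). \tag{12}
$$

The function $b$ is convex on $[0,1]$, so

$$
b(p)-b(v)\le(1-p/v)\,[b(0)-b(v)]. \tag{13}
$$

Using $f_1(p)=f_0(P)$, direct expansion gives

$$
\frac{b(0)-b(v)}{v}=\int_{\tau v}^{\tau\theta}\big(f_1'(t)-f_1[p,\tau v]\big)\,dt+\int_{\tau\theta}^{P}\big(f_0'(t)-f_0[p,\tau v]\big)\,dt .
$$

We claim that each integrand is at most

$$
g'(t)+\beta H_{n-2}(\tau^2v)+\frac{K}{\delta v}+2\xi .
$$

If $v<\theta$, then $v=w<u$, so $\tau v\le v$. The claim follows from the induction hypothesis for the pair $(\tau v,t)$.

If $v=\theta$, the first integral is empty, and so is the second if $\theta=1$. Otherwise, at most $k-1$ of the fixed arguments of $f_0$ exceed $\tau\theta$. Its variable channel is therefore sensed throughout $[\tau\theta,P]$, and $f_0'-g'$ varies there by at most $2\xi$. The claim follows from the induction hypothesis for the pair $(\tau\theta,\tau\theta)$.

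Integrating and using (2), we get $b(0)-b(v)\le vH_{n-1}(\tau v)+K+2\xi$. With (12), (13) and $1-p/v\le1-p$, this yields

$$
r(p)-r(v)\le R_n(v)+(1-p)K+4\xi .
$$

Since $pK=6\xi$, this is (11). ∎

## Appendix B: Proof of Lemma 7

Condition on the outcomes of the $k-1$ channels common to $\mathcal A$ and $\mathcal A'$. Write $V(\cdot,\cdot)$ for $V_{n-1}$ as a function of the two exchanged channels. With $u=\tau x$ and $v=\tau y$,

$$
Q_n(\Omega,\mathcal A')-Q_n(\Omega,\mathcal A)=g(x)-g(y)+\beta\,\mathbb EB,\qquad B=\bar E_xV(\cdot,v)-\bar E_yV(\cdot,u).
$$

Put $c=\varphi(y)$, $s=\tau c$, and

$$
X=\frac{x-c}{1-c}=\frac{u-s}{P-s},\qquad Y=\frac{y-c}{1-c}=\frac{v-s}{P-s}=\eta y .
$$

If $\epsilon=0$, then $c=0$, $s=p$, $X=x$ and $Y=y$. Otherwise $c\le\epsilon/(1-P)\le1/2$ and $c\delta L\le\xi$.

We have $V(\tau\varphi(x),v)\ge V(s,v)$ and $(X-\eta x)(1-c)=\epsilon(x-y)/(1-\eta y)$. The slope bound of Lemma 5 therefore gives

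$$
B\ge XV(P,v)+(1-X)V(s,v)-YV(P,u)-(1-Y)V(s,u)-\xi(x-y).
$$

Let $h_1=V(P,\cdot)-g$ and $h_0=V(s,\cdot)-g$. By symmetry, $h_1(s)-h_0(P)=g(P)-g(s)$. Hence

$$
B\ge g(v)-g(u)+(X-Y)[g(P)-g(s)]+B_0+B_1-\xi(x-y), \tag{14}
$$

where

$$
\begin{aligned}
B_0&=(1-X)h_0(v)+(X-Y)h_0(P)-(1-Y)h_0(u),\\
B_1&=Xh_1(v)-Yh_1(u)-(X-Y)h_1(s).
\end{aligned}
$$

**We first show that $B_0\ge0$.** In $V(s,\cdot)$, force the variable channel to be sensed with the $k-1$ best others, and subtract $g$. By Lemma 5 this gives a convex function $\hat h\le h_0$. Since $x$ was the largest unsensed belief and $s\le u$, at most $k-1$ of the other beliefs exceed $u$. So $\hat h(u)=h_0(u)$. As $(1-Y)u=(1-X)v+(X-Y)P$, Jensen's inequality gives $B_0\ge0$.

**We next bound $B_1$.** Let $f=V(P,\cdot)$ and $v<w<u$. Convexity and (8), applied to the pair $(w,w)$, give

$$
f(s)-f(w)+(w-s)f'(w)\le f(p)-f(w)+(w-p)f'(w)\le(w-p)S_{n-1}(w)+K .
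$$

Subtract $g(s)-g(w)+(w-s)g'(w)$ and use $(s-p)g'(w)\le\xi$. This gives

$$
(w-s)^2\frac{d}{dw}h_1[s,w]\le\psi(w):=R_{n-1}(w)+K+\xi-[g(s)-g(p)].
$$

The function $\psi$ is nondecreasing by Lemma 2, and nonnegative because $g(s)-g(p)\le\xi$. If $v>s$, then

$$
\begin{aligned}
B_1&=-\frac{(u-s)(v-s)}{P-s}\big(h_1[s,u]-h_1[s,v]\big)\\
&\ge-\frac1{P-s}\int_v^u\frac{(u-s)(v-s)}{(w-s)^2}\,\psi(w)\,dw
\ \ge\ -\frac1{P-s}\int_v^u\psi(w)\,dw .
\end{aligned}
$$

The last step is Chebyshev's integral inequality: the weight is decreasing and has mean one on $[v,u]$, while $\psi$ is nondecreasing. If $v=s$, then $B_1=0$ and the final bound holds as well.

**Finally we combine the bounds.** Put $G(z)=g(P)-g(p)-R_{n-1}(\tau z)$. From (14),

$$
B\ge g(\tau y)-g(\tau x)+\frac1{1-c}\int_y^x\big(G(z)-K-\xi\big)\,dz-\xi(x-y).
$$

If $\epsilon>0$, we use $G\ge-\delta L$ and $1\le1/(1-c)\le1+2c\le2$. In both cases we obtain

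$$
B\ge\int_y^x\big(G(z)-\delta g'(\tau z)-2K-5\xi\big)\,dz .
$$

Since $5\xi\le K$, the lemma follows from (4). ∎
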